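# Sharp size control for heavy-tailed $p$-value combinations with a diverging number of tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed combination tests are justified by letting the significance level $\alpha$ tend to zero. This paper determines how small $\alpha$ must be when the number $n$ of tests grows and only a bound on their pairwise tail dependence is known. For nonnegative regularly varying calibrators and arbitrary weights, we give explicit necessary and sufficient conditions for the sum- and max-combination tests to have size asymptotic to $\alpha$. With equal weights, we also find the asymptotically exact worst-case size of the sum-combination test, outside one critical window. The formula interpolates between the single big jump approximation and the Vovk–Wang multipliers for arbitrary dependence. Finally, we remove the restriction on $n$ from Liu and Xie's high-dimensional theorem for the Cauchy combination test.

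*Key words:* Harmonic mean $p$-value; Merging function; Regular variation; Tail independence; Worst-case size.

## 1 Introduction

Combining dependent $p$-values into one global test is a basic task in multiple testing. A popular approach maps each $p$-value to a heavy-tailed variable and adds the results. Wilson (2019) uses a Pareto distribution, Liu and Xie (2020) a Cauchy distribution, and Fang et al. (2023) a regularly varying distribution with index $\gamma$. For fixed $n$ and $\alpha\to0$, these tests are well understood under pairwise upper tail asymptotic independence (UTAI; Chen and Yuen, 2009; Gui et al., 2023) and under multivariate regular variation (Chakraborty et al., 2025; Gui et al., 2025). Vovk and Wang (2020) find the corrections needed under arbitrary dependence.

Less is known when $n$ diverges. The theorems of Liu and Xie (2020) and Long et al. (2023) for the Cauchy test require $n=o(\alpha^{-1/2})$ or a stronger condition. Yang and Xue (2026) give sufficient pairwise conditions for several calibrators with $\gamma\le1$ and weights of order $1/n$. Ota (2026) finds a sharp condition in a different regime, with a fixed level and equicorrelated normal statistics.

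Our starting point is Theorem 5.4 of Rho (2024). For a nonnegative calibrator, equal weights, and UTAI for each $n$, it asserts that the size is asymptotic to $\alpha$ whenever $\alpha=o(n^{-(\gamma-1)_+})$. This cannot hold as stated. For independent $p$-values, the average of their reciprocals is asymptotic to $\log n$ in probability, so the Pareto test with $\gamma=1$ and $\alpha=1/\log\log n$ has size tending to one. Section 6 of that paper does require $\alpha\log n\to0$ in the independent case. We show that no faster rate repairs the theorem, because the admissible level depends on the rate of tail independence.

This paper makes three contributions. First, we quantify UTAI by an envelope function and replace Rho's rate with a necessary and sufficient condition. Second, we compute the worst-case size when this condition fails, which gives an asymptotically exact correction of the harmonic mean $p$-value. Third, we extend sufficiency to random weights and signed calibrators, and obtain a dimension-free version of Liu and Xie's Theorem 2.

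Several ingredients are borrowed. Separating large and small summands is standard in precise large deviations; see Cline and Hsing (2022) for independent variables and Mikosch and Wintenberger (2013) for stationary sequences. Bounding a quantile by a conditional mean, and attaining the bound with a two-point mixture, goes back to Cantelli's inequality. Bernard et al. (2017) use this idea for value-at-risk under a variance constraint. Here it is applied to all exceedance levels at once, so no variance needs to exist.

Section 2 introduces the statistics and the envelopes. Section 3 states the main theorem, and Section 4 gives worst-case sizes. Section 5 contains the extensions, and Section 6 discusses the choice of $\gamma$ and $\alpha$. Proofs are in the Appendix.

All limits are taken along a sequence of testing problems in which $\alpha\to0$ and the calibrator is fixed. The number $n\ge2$ of tests, the weights and the dependence may change along the sequence. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if the ratio is bounded away from $0$ and $\infty$. The positive part of $x$ is $x_+$, and $\overline F=1-F$.

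## 2 Combination statistics and tail envelopes

Let $\mathbf U=(U_1,\dots,U_n)$ be the null $p$-values, each uniform on $(0,1)$. Let $F$ be a continuous distribution function in $\mathcal{RV}_{-\gamma}$ with $\gamma>0$, meaning that $\overline F(xy)/\overline F(y)\to x^{-\gamma}$ as $y\to\infty$ for each $x>0$. Until Section 5 we assume $F(0)=0$. With $X_i=\overline F^{-1}(U_i)$ and nonrandom weights $w_i>0$, the statistics of Rho (2024) are
$$S_1=\sum_{i=1}^n w_iX_i,\qquad S_2=\max_{k\le n}\sum_{i=1}^k w_iX_i,\qquad S_3=\max_{i\le n}w_iX_i .$$
For nonnegative calibrators, $S_2=S_1$. Each test rejects when its statistic exceeds a solution $t$ of
$$\sum_{i=1}^n\overline F(t/w_i)=\alpha. \tag{1}$$
For Pareto $F$, these are exactly the tests given by Rho's combining functions. Put
$$Y_i=w_iX_i/t,\qquad u_i(x)=\mathbf P(Y_i>x)=\overline F(xt/w_i),\qquad A(x)=\sum_i u_i(x).$$
Since $u_i(1)\le\alpha$, we have $\min_i t/w_i\to\infty$. Hence, for fixed $x>0$,
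$$\max_i\left|u_i(x)/u_i(1)-x^{-\gamma}\right|\to0,\qquad A(x)\sim x^{-\gamma}\alpha. \tag{2}$$

We call $S_j$ *uniformly tail-precise* on a class of null laws if $\sup|\mathbf P(S_j>t)/\alpha-1|\to0$, where the supremum is over the class. We call it *asymptotically valid* if $\limsup\sup\mathbf P(S_j>t)/\alpha\le1$. Rho's notion, $\sup\mathbf P(S_j>t)\sim\alpha$, lies between these two.

**Definition 2.1.** An *envelope* is a continuous, nondecreasing, concave function $h:[0,1]\to[0,\infty)$ with $h(0)=0$. The class $\mathcal U_h^n$ consists of all $\mathbf U$ with uniform margins such that
$$\mathbf P(U_i\le u,\,U_j\le v)\le uv+h(u)h(v)\qquad\text{for all } i\ne j\text{ and }u,v\in[0,1]. \tag{3}$$

Several familiar dependence conditions have this form.

- The envelope $h=0$ covers pairwise independence and pairwise negative quadrant dependence.
- The envelope $h(u)=cu$ bounds joint tails by a constant multiple of the product of the marginal tails.
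- The envelope $h(u)=cu^{1/(1+\rho)}$ with $c\ge1$ covers pairwise normal $Z$-tests with correlations at most $\rho$ in absolute value; see the proof of Theorem 5.3.
- The envelope $h(u)=\sqrt u$ imposes no restriction.

Envelopes of order $o(\sqrt u)$ describe exactly the families that are UTAI at a common rate.

**Proposition 2.2.** *Let $\psi:[0,1]\to[0,1]$ be nondecreasing with $\psi(0+)=0$. There is an envelope $h$, depending only on $\psi$, with $h(u)\ge u$ and $h(u)=o(\sqrt u)$ as $u\downarrow0$, such that $\mathcal U_h^n$ contains every $\mathbf U$ satisfying $\mathbf P(U_i\le v\mid U_j\le v)\le\psi(v)$ for all $v>0$ and $i\neq j$. Conversely, (3) bounds this conditional probability by $v+h(v)^2/v$.*

## 3 Size control with a diverging number of tests

For $p,x,\delta\in(0,1]$, define
$$\varphi_p(u)=\min\left\{1,\ \frac up,\ \frac{h(u)}{\sqrt p}\right\},\qquad J(p;x)=\sum_i\varphi_p(u_i(x)),\qquad K(p;\delta)=\int_0^\delta J(p;x)\,dx .$$
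Write $K(p)=K(p;1)$, and let
$$m=\int_0^1A(x)\,dx=\sum_i\mathbf E\min(Y_i,1).$$
The quantity $m$ is the mean of the truncated sum. The quantity $K(p)$ measures how far dependence can raise that sum on an event of probability $p$.

The envelope may change along the sequence, subject to two assumptions.

**Assumption 1.** $h(\max_i u_i(1))=o(\sqrt\alpha)$.

**Assumption 2.** Either $\gamma<2$, or $h(u)\ge c_0u$ on $[0,1]$ for a constant $c_0>0$.

Assumption 1 holds for all weights if $h$ is fixed and $h(u)=o(\sqrt u)$. It also holds for $h(u)=\sqrt u$ with equal weights and $n\to\infty$. Both assumptions hold for the envelope in Proposition 2.2.

**Theorem 3.1.** *Under Assumptions 1 and 2, the following are equivalent:*

*(a) $S_1$ is uniformly tail-precise on $\mathcal U_h^n$;*

*(b) $S_1$ is asymptotically valid on $\mathcal U_h^n$;*

*(c) $m+K(\alpha)\to0$.*

*Moreover, $S_3$ is uniformly tail-precise on $\mathcal U_h^n$ if and only if $J(\alpha;1)\to0$. This is implied by (c).*

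**Remark 3.2.** For fixed $n$ and fixed $h(u)=o(\sqrt u)$, condition (c) follows from (2) and dominated convergence. This recovers the finite-$n$ theorem under UTAI, uniformly in the weights.

For diverging $n$, UTAI alone is never enough. Given any positive $\alpha_n\to0$, put $g(u)=\sup\{n^{-1/2}:\alpha_n/n\le u\}$, so that $g(0+)=0$. Formula (6) in the Appendix gives a fixed envelope with $g(u)\sqrt u\le h(u)=o(\sqrt u)$. With equal weights, $K(\alpha_n)\ge J(\alpha_n;1)=1$, so $S_1$ is not asymptotically valid.

**Remark 3.3.** If $\gamma<1$ and $h(u)=cu$, then $m\sim\alpha/(1-\gamma)$ and $K(\alpha)\le cm/\sqrt\alpha\to0$. Every vanishing level is then admissible, for all $n$ and all weights. For unequal weights, Rho (2024) requires $\alpha=o(n^{\gamma-1})$.

For Pareto calibrators the criterion becomes a simple rate.

**Corollary 3.4.** *Let $\overline F(x)=x^{-\gamma}$ for $x\ge1$, and let the weights be equal. Let $h(u)=cu^{1/(1+\rho)}$ with fixed $c>0$ and $0\le\rho<1$. Then (a)–(c) hold if and only if*
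$$\begin{cases}\alpha^{1-\rho}n^{2\rho}\to0,&\gamma<1+\rho,\\ \alpha^{1-\rho}n^{2\rho}(\log n)^{2\gamma}\to0,&\gamma=1+\rho,\\ \alpha^{1-\rho}n^{2(\gamma-1)}\to0,&\gamma>1+\rho.\end{cases}$$
*For $h=0$ and $\gamma<2$, the necessary and sufficient condition is given in the first row of Table 1.*

| Envelope | $\gamma<1$ | $\gamma=1$ | $\gamma>1$ |
|---|---|---|---|
| $h=0$ (with $\gamma<2$) | $o(1)$ | $o(1/\log n)$ | $o(n^{-(\gamma-1)})$ |
| $h(u)=cu$ | $o(1)$ | $o(1/\log^2 n)$ | $o(n^{-2(\gamma-1)})$ |
| Rate stated in Rho (2024) | $o(1)$ | $o(1)$ | $o(n^{-(\gamma-1)})$ |

*Table 1: Rates of $\alpha$ for Pareto calibrators with equal weights. The first two rows are necessary and sufficient.*

## 4 Worst-case sizes and M-merging functions

When (c) fails, the function $K$ also measures the over-rejection. Assume equal weights, and define
$$\ell=\frac{n\,h(\alpha/n)}{\sqrt\alpha},\qquad \beta=\sup\{p\in(0,1]:K(p)\ge1\},$$
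with $\sup\emptyset=0$. The parameter $\ell$ determines whether two $p$-values of order $\alpha/n$ can occur together with probability of order $\alpha$.

**Theorem 4.1.** *Let the weights be equal, let Assumptions 1 and 2 hold, and suppose that $m\to0$ and $\beta\to0$. If $\gamma\ge2$, suppose also that $h(u)/u\to\infty$ as $u\downarrow0$, uniformly along the sequence. Then*
$$\sup_{\mathbf U\in\mathcal U_h^n}\mathbf P(S_1>t)\sim\begin{cases}\alpha+\beta,&\text{if }\ell\to0,\\ \beta,&\text{if }\ell\to\infty\text{ or }\beta/\alpha\to\infty.\end{cases}$$
*When $\ell\to\infty$, we have $\beta\sim\alpha/(1-\gamma)$ for $\gamma<1$ and $\beta/\alpha\to\infty$ for $\gamma\ge1$.*

In the first case, $\alpha$ comes from a single big jump, and $\beta$ comes from many moderately small $p$-values occurring together.

**Example 1.** Let $F$ be Pareto, $h(u)=\sqrt u$ and $n\to\infty$. Then $\ell=\sqrt n$ and $K(p)=n\int_0^1\min\{1,\alpha x^{-\gamma}/(np)\}\,dx$. Solving $K(\beta)=1$ gives the worst-case sizes
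$$\frac{\alpha}{1-\gamma}\quad(\gamma<1),\qquad \alpha\log n\quad(\gamma=1),\qquad \Big(\frac{\gamma}{\gamma-1}\Big)^{\gamma}n^{\gamma-1}\alpha\quad(\gamma>1),$$
provided they tend to zero. These correspond to the asymptotic M-family multipliers of Vovk and Wang (2020).

**Example 2.** Let $P_H=n/\sum_iU_i^{-1}$ be the harmonic mean $p$-value, and let $h(u)=cu$ with fixed $c>0$. Suppose $n\to\infty$ and $\alpha\log n\to0$. Then $m\to0$ and $\ell=c\sqrt\alpha\to0$. For $p\le\min(c^2,c^{-2})$ and $s=c\alpha/(n\sqrt p)\le1$, we have $K(p)=ns\{1+\log(1/s)\}$. This equals one at $s\sim1/(n\log n)$, so
$$\sup_{\mathbf U\in\mathcal U_h^n}\mathbf P(P_H<\alpha)\sim\alpha+(c\,\alpha\log n)^2. \tag{4}$$
Consequently, the corrected $p$-value
$$P_H+(c\,P_H\log n)^2$$
has worst-case size asymptotic to $\alpha$ whenever $\alpha\to0$ and $n\to\infty$, with no relation between the two. Indeed, the positive solution $\alpha'$ of $\alpha'+(c\alpha'\log n)^2=\alpha$ satisfies $\alpha'\log n\le\sqrt\alpha/c\to0$, so (4) applies to $\alpha'$.

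## 5 Random weights, signed calibrators and $Z$-tests

First let the weights be random, positive and independent of $\mathbf U$, and let $t$ solve $\mathbf E\sum_i\overline F(t/w_i)=\alpha$. For this $t$, write $\alpha_w$, $m_w$ and $K_w$ for the values of $A(1)$, $m$ and $K$ given the weights.

**Theorem 5.1.** *Let $F(0)=0$ and let Assumption 2 hold. If $m_w+K_w(\alpha+\alpha_w)\to0$ uniformly over the possible weights, then $S_1=S_2$ and $S_3$ are uniformly tail-precise on $\mathcal U_h^n$.*

Now return to nonrandom weights and allow $F$ to have support on $\mathbb R$. The role of $m$ is taken by
$$\widetilde m=\sum_i\mathbf E\max\{-1,\min(Y_i,1)\},$$
which vanishes for symmetric calibrators such as the Cauchy.

**Theorem 5.2.** *Let $F(-x)=O(\overline F(x))$ as $x\to\infty$, and let Assumption 2 hold. If $|\widetilde m|+K(\alpha)\to0$, then $S_1$ and $S_3$ are uniformly tail-precise on the class of $\mathbf U$ satisfying, for all $i\ne j$ and $u,v\in[0,1]$,*
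$$|\mathbf P(U_i\le u,U_j\le v)-uv|\le h(\min\{u,1-u\})\,h(\min\{v,1-v\}). \tag{5}$$
*If also $m\to0$, the same holds for $S_2$.*

For $Z$-tests we can use the individual correlations in place of a common envelope. Let each pair $(Z_i,Z_j)$ be standard bivariate normal with correlation $\rho_{ij}$, where $|\rho_{ij}|\le\rho$ for a constant $\rho\in(0,1)$. Joint normality is not assumed. For two-sided tests, put $U_i=2\overline\Phi(|Z_i|)$ and $r_{ij}=\rho_{ij}^2$. For one-sided tests, put $U_i=\overline\Phi(Z_i)$ and $r_{ij}=|\rho_{ij}|$.

**Theorem 5.3.** *Let $\gamma<1+\rho$, $F(-x)=O(\overline F(x))$ and $\widetilde m\to0$. If*
$$\sum_{i\ne j}r_{ij}\{u_i(1)u_j(1)\}^{1/(1+\rho)}=o(\alpha),$$
*then $\mathbf P(S_j>t)\sim\alpha$ for $j=1,3$. The displayed condition holds for all weights in either of the following cases:*

*(i) $n=o(\alpha^{-(1-\rho)/(2\rho)})$;*

*(ii) the tests are two-sided and the largest eigenvalue of $\Sigma=(\rho_{ij})$ is $o(\alpha^{-(1-\rho)/(1+\rho)})$.*

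**Remark 5.4.** For the Cauchy calibrator with $\sum_iw_i=1$, we have $\widetilde m=0$ and $\alpha\sim\overline F(t)$. Theorem 2 of Liu and Xie (2020) proves $\mathbf P(S_1>t)\sim\overline F(t)$ for two-sided tests with bounded eigenvalues, $|\rho_{ij}|\le\rho$, and $n=o(t^c)$ with $c<1/2$. Case (ii) shows that no restriction on $n$ is needed.

Without an eigenvalue bound, condition (3) of Yang and Xue (2026) allows $n=O(t^\eta)$ only for exponents $\eta<(1-\rho)/(2+2\rho)$. Case (i) raises the exponent to $(1-\rho)/(2\rho)$. Their result also covers approximately uniform $p$-values, which ours does not.

## 6 The choice of $\gamma$ and $\alpha$

For Pareto calibrators with equal weights, the results give the following asymptotic guidance.

1. Under $h(u)=cu$, an index $\gamma<1$ controls the size for every $n$. The index $\gamma=1$ needs $\alpha\log^2n$ to be small, or else the correction of Example 2.
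2. Under $h(u)=cu^{1/(1+\rho)}$ with $\rho>0$, all indices $\gamma<1+\rho$ need the same rate of $\alpha$. Lowering $\gamma$ below one does not enlarge the range of validity.
3. If $\ell\to\infty$ and $\gamma<1$, the envelope gives no first-order gain over arbitrary dependence, and the Vovk–Wang multiplier is needed.

We have not determined the worst-case constant when $\ell\asymp1$ and $\beta\asymp\alpha$, although Theorem 3.1 shows that the test over-rejects there. We also do not claim that the conditions of Section 5 are necessary.

## References

Bernard, C., L. Rüschendorf, and S. Vanduffel (2017). Value-at-risk bounds with variance constraints. *Journal of Risk and Insurance* 84, 923–959.

Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). *Regular Variation*. Cambridge University Press.

Chakraborty, P., F. R. Guo, K. Shedden, and S. Stoev (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

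Chen, Y. and K. C. Yuen (2009). Sums of pairwise quasi-asymptotically independent random variables with consistent variation. *Stochastic Models* 25, 76–89.

Cline, D. B. H. and T. Hsing (2022). Large deviation probabilities for sums of random variables with heavy or subexponential tails. arXiv:2211.16340.

Fang, Y., C. Chang, Y. Park, and G. C. Tseng (2023). Heavy-tailed distribution for combining dependent p-values with asymptotic robustness. *Statistica Sinica*; arXiv:2103.12967.

Gui, L., Y. Jiang, and J. Wang (2023). Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.

Gui, L., T. Mao, J. Wang, and R. Wang (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

Liu, Y. and J. Xie (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. *Journal of the American Statistical Association* 115, 393–402.

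Long, M., Z. Li, W. Zhang, and Q. Li (2023). The Cauchy combination test under arbitrary dependence structures. *The American Statistician*; arXiv:2107.06040.

Mikosch, T. and O. Wintenberger (2013). Precise large deviations for dependent regularly varying sequences. *Probability Theory and Related Fields* 156, 851–887.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12, 211–227.

Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Pitman, J. and M. Yor (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability* 25, 855–900.

Rho, Y. (2024). Heavy-tailed p-value combinations from the perspective of extreme value theory. arXiv:2402.03197.

Vovk, V. and R. Wang (2020). Combining p-values via averaging. *Biometrika* 107, 791–808.

Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. *Proceedings of the National Academy of Sciences* 116, 1195–1200.

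Yang, H. and L. Xue (2026). Asymptotic theory for combining dependent p-values for global hypothesis testing. arXiv:2609.30744.

## APPENDIX

**Proof of Proposition 2.2.** For a nondecreasing $g:(0,1]\to[0,1]$ with $g(0+)=0$, put
$$h(u)=\inf_{0<s\le1}\left\{g(s)\sqrt u+u/\sqrt s\right\}. \tag{6}$$
This is an envelope with $u\le h(u)=o(\sqrt u)$. Considering $s\ge u$ and $s<u$ separately shows that $h(u)\ge g(u)\sqrt u$.

Take $g(u)=\max\{u^{1/8},\psi(\sqrt u)^{1/4}\}$. For $0<u\le v$, the joint probability in (3) is at most $\min\{u,v\psi(v)\}$. If $v\ge\sqrt u$, this is at most $u\le\sqrt{uv}\,u^{1/4}$. Otherwise it is at most $\{uv\psi(\sqrt u)\}^{1/2}$. Both bounds are at most $\sqrt{uv}\,g(u)^2\le h(u)h(v)$. The converse is (3) with $u=v$. ∎

We next record some basic estimates. Karamata's theorem (Bingham et al., 1987, Theorem 1.5.11) gives
$$\int_0^yx^k\overline F(x)^\theta dx\sim \frac{y^{k+1}\overline F(y)^\theta}{k+1-\gamma\theta}\qquad(y\to\infty)$$
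for $k\ge0$, $\theta>0$ and $\gamma\theta<k+1$. Hence, for fixed $\delta$ and uniformly in $i$,
$$d_\delta:=\int_0^\delta2xA(x)\,dx\sim\frac{2\delta^{2-\gamma}\alpha}{2-\gamma}\quad(\gamma<2),\qquad \int_0^1u_i(x)^\theta dx\sim\frac{u_i(1)^\theta}{1-\gamma\theta}\quad(\gamma\theta<1). \tag{7}$$

The function $J$ is nonincreasing in both arguments. If $\lambda\ge1$ and $v\le\lambda u$, concavity gives $h(v)\le\lambda h(u)$, and so
$$\varphi_p(v)\le\min\{1,\lambda\varphi_p(u)\}\le\varphi_{p/\lambda^2}(u)\le\lambda^2\varphi_p(u). \tag{8}$$
For $b>1$, let $\lambda_b=\sup_{y\ge0}\overline F(y)/\overline F(by)$. Regular variation for large $y$, and uniform continuity for bounded $y$, show that $\lambda_b<\infty$ and that $\lambda_b\to1$ as $b\downarrow1$. Since $u_i(x/b)\le\lambda_bu_i(x)$, (8) and a change of variable give
$$J(p;x/b)\le\lambda_bJ(p;x),\qquad K(p/\lambda_b^2;\delta)\ge b\,K(p;\delta/b). \tag{9}$$

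For $\delta\in(0,1]$, write
$$R_\delta=\sum_i\min\{(Y_i)_+,\delta\},\qquad W_\delta=\sum_i\max\{-\delta,\min(Y_i,\delta)\},\qquad N_\delta=\#\{i:|Y_i|>\delta\}.$$

**Lemma A.1.** *Let $\mathbf U\in\mathcal U_h^n$, and let $D$ be an event with $\mathbf P(D)\ge p>0$. Then*
$$\mathbf E\big(|R_\delta-\mathbf ER_\delta|\,\big|\,D\big)\le(1+p)K(p)+\sqrt{d_\delta/p}. \tag{10}$$
*If $\kappa_p=\sup\{u/h(u):0<u\le1,\ h(u)\le\sqrt p\}$ is finite, then also*
$$\mathbf E(R_\delta\mid D)\le\delta+(1+\kappa_p)K(p). \tag{11}$$

*Proof.* We have $R_\delta=\sum_i\int_0^\delta\mathbb I_{\{Y_i>x\}}dx$. Partition the pairs $(i,x)$ into three sets according to the first of the three terms that attains the minimum in $\varphi_p(u_i(x))$. This splits $R_\delta=Q_1+Q_2+Q_3$ and $K(p;\delta)=K_1+K_2+K_3$, with $0\le Q_1\le K_1$ and $\mathbf EQ_2=pK_2$.

Write $Q_3=\sum_iV_i$, where $0\le V_i\le\min\{(Y_i)_+,\delta\}$ is the contribution of index $i$. Integrating (3) over the third set gives $\sum_{i\ne j}\mathrm{Cov}(V_i,V_j)\le pK_3^2$. Thus $\mathrm{Var}\,Q_3\le d_\delta+pK_3^2$. The conditional means of $|Q_k-\mathbf EQ_k|$ given $D$ are therefore at most
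$$K_1,\qquad \mathbf EQ_2/p+\mathbf EQ_2=(1+p)K_2,\qquad \sqrt{\mathrm{Var}\,Q_3/p}\le K_3+\sqrt{d_\delta/p},$$
the last by the Cauchy–Schwarz inequality. This proves (10).

On the third set $h(u_i(x))\le\sqrt p$, so $\mathbf EQ_3\le\kappa_p\sqrt p\,K_3$. Since $\sum_iV_i^2\le\delta Q_3$, we have $(Q_3-\delta)_+^2\le\sum_{i\ne j}V_iV_j$. The mean of the right side is at most $pK_3^2+(\mathbf EQ_3)^2\le(1+\kappa_p)^2pK_3^2$. The Cauchy–Schwarz inequality gives $\mathbf E(Q_3\mid D)\le\delta+(1+\kappa_p)K_3$. Adding $\mathbf E(Q_1+Q_2\mid D)\le K_1+K_2$ proves (11). ∎

**Lemma A.2.** *Let $F(-x)=O(\overline F(x))$, $\widetilde m\to0$ and $\alpha\le p\to0$. Suppose that*
$$\mathbf E(N_\delta-1)_+=o(p)\quad\text{for every }\delta\in(0,1], \tag{12}$$
$$\lim_{\delta\downarrow0}\limsup p^{-1}\mathbf P(|W_\delta-\mathbf EW_\delta|>\varepsilon)=0\quad\text{for every }\varepsilon>0. \tag{13}$$
*Then $\mathbf P(S_j>t)=\alpha+o(p)$ for $j=1,3$.*

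*Proof.* Any count $N$ satisfies $\mathbf P(N\ge1)=\mathbf EN-\mathbf E(N-1)_+$. Thus (12) gives $\mathbf P(\max_iY_i>x)=A(x)+o(p)$ for each $x>0$. This settles $j=3$.

Let $\delta<\varepsilon<1/4$. Since $|\mathbf EW_\delta-\widetilde m|\le\mathbf EN_\delta=O(\alpha)$, eventually $|\mathbf EW_\delta|\le\varepsilon$. On the event $\{N_\delta\le1,\ |W_\delta|\le2\varepsilon\}$, at most one summand is changed by truncation. On this event,
$$\max_iY_i>1+3\varepsilon\ \Longrightarrow\ \sum_iY_i>1\ \Longrightarrow\ \max_iY_i>1-2\varepsilon .$$
Use (2), (12) and (13), and let $\delta\downarrow0$ and then $\varepsilon\downarrow0$. ∎

**Lemma A.3.** *Let Assumption 2 hold, with $\alpha\le p\to0$ and $|\widetilde m|+K(p)\to0$. Suppose either that $F(0)=0$ and (3) holds, or that $F(-x)=O(\overline F(x))$ and (5) holds. Then $\mathbf P(S_j>t)=\alpha+o(p)$ for $j=1,3$, uniformly in $\mathbf U$.*

*Proof.* It suffices to verify (12) and (13) for an arbitrary sequence of admissible laws. In both cases there is a constant $C\ge1$ such that, for $x>0$ and $i\ne j$, we have $\mathbf P(|Y_i|>x)\le Cu_i(x)$ and
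$$\mathbf P(|Y_i|>x,|Y_j|>x)\le C\{u_i(x)u_j(x)+h(u_i(x))h(u_j(x))\}.$$

Since $J(p;\delta)\le K(p)/\delta\to0$, the indices eventually split into two sets $I_1$ and $I_2$ with
$$\sum_{i\in I_1}u_i(\delta)=o(p),\qquad \sum_{i\in I_2}h(u_i(\delta))=o(\sqrt p).$$
Split $N_\delta=N'+N''$ accordingly. Then $(N_\delta-1)_+\le N'+N''(N''-1)$, whose mean is at most $o(p)+CA(\delta)^2=o(p)$. This is (12).

For (13), fix $\eta\in(0,1)$. By (8), $K(\eta p)\le K(p)/\eta\to0$. Suppose that $D=\{|R_\delta-\mathbf ER_\delta|>\varepsilon/2\}$ has probability at least $\eta p$ along a subsequence.

- If $\gamma<2$, then (10) and (7) give $\varepsilon/2\le[2\delta^{2-\gamma}/\{(2-\gamma)\eta\}]^{1/2}$.
- If $h(u)\ge c_0u$, then $\kappa_{\eta p}\le1/c_0$. Applying (11) to $D$ and to the sure event gives $\varepsilon/2\le2\delta$.

Both conclusions are false for small $\delta$, so eventually $\mathbf P(D)<\eta p$.

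Under (5), the events $\{Y_i<-x\}$ satisfy the same covariance bound as the upper exceedances. The proof of Lemma A.1 therefore applies to the negative parts, with $K$ and $d_\delta$ multiplied by at most $C$. Combining the positive and negative parts proves (13). ∎

The next two lemmas supply the lower bounds.

**Lemma A.4.** *For $p,\delta\in(0,1)$, put $\mu=(1-p)\{1-\max_iu_i(1)/u_i(\delta)\}K(p;\delta)$. If $\mu>1$, there is $\mathbf U\in\mathcal U_h^n$ with*
$$\mathbf P(S_1>t)\ge(1-p)(1-e^{-\alpha})+p\left\{1-\frac{\delta\mu}{(\mu-1)^2}\right\}.$$

*Proof.* For numbers $v_i\in[0,1]$, define
$$a_i(u)=\min\{1-u,\ (u-v_i)_+/p,\ h(u)/\sqrt p\},$$
$$G_{0i}(u)=u-p\,a_i(u),\qquad G_{1i}(u)=u+(1-p)a_i(u). \tag{14}$$
Both $G_{0i}$ and $G_{1i}$ are continuous, vanish at $0$ and equal $1$ at $1$. The function $G_{1i}$ is a minimum of three nondecreasing functions. Also,
$$G_{0i}(u)=\max\{u-p(1-u),\ \min(u,v_i),\ (u-\sqrt p\,h(u))_+\}.$$
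The last entry is convex, nonnegative and zero at $0$, hence nondecreasing. Thus both are distribution functions.

Let $B$ be Bernoulli with mean $p$. Given $B$, draw the $U_i$ independently from $G_{Bi}$. Since $\mathbf P(U_i\le u\mid B)=u+(B-p)a_i(u)$, the margins are uniform, and
$$\mathbf P(U_i\le u,U_j\le v)-uv=p(1-p)a_i(u)a_j(v)\le h(u)h(v).$$
So $\mathbf U\in\mathcal U_h^n$. Moreover,
$$G_{1i}(u)\ge(1-p)\min\{1,(u-v_i)_+/p,h(u)/\sqrt p\}. \tag{15}$$

Now take $v_i=u_i(1)$. Given $B=0$, the events $\{Y_i>1\}$ are independent with probabilities $u_i(1)$, so at least one occurs with probability at least $1-e^{-\alpha}$. Given $B=1$, (15) shows that $R_\delta$ has mean $\mu'\ge\mu$, and independence bounds its variance by $\delta\mu'$. By Chebyshev's inequality,
$$\mathbf P(R_\delta\le1\mid B=1)\le\frac{\delta\mu'}{(\mu'-1)^2}\le\frac{\delta\mu}{(\mu-1)^2}.$$
Since $S_1\ge tR_\delta$, the lemma follows. ∎

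**Lemma A.5.** *Let Assumption 1 hold, and suppose $K(\alpha)\ge c>0$ along the sequence. For every $M>0$ there is $\varepsilon\in(0,1)$ such that eventually $K(\varepsilon\alpha;1/2)\ge M$.*

*Proof.* Put $b=\max(2,2M/c)$ and $\lambda=\max(2,4M\lambda_b/c)$. We have $K(\alpha)\le K(\alpha;1/(2b))+J(\alpha;1/(2b))$, so one of the two terms is at least $c/2$.

If it is the first, (9) gives $K(\alpha/\lambda_b^2;1/2)\ge M$. If it is the second, (9) gives $J(\alpha;1/2)\ge c/(2\lambda_b)$. Assumption 1 implies $\max_i\varphi_\alpha(u_i(1/2))\to0$. By (8), eventually $J(\alpha/\lambda^2;1/2)\ge\lambda J(\alpha;1/2)\ge2M$, and so $K(\alpha/\lambda^2;1/2)\ge M$. Take $\varepsilon=\max(\lambda,\lambda_b)^{-2}$. ∎

**Proof of Theorem 3.1.** Here $\widetilde m=m$, so Lemma A.3 with $p=\alpha$ shows that (c) implies (a). Clearly (a) implies (b). If (c) fails, then along a subsequence either $K(\alpha)\ge c$ or $m\ge c$, for some $c\in(0,1)$. We show that (b) fails in both cases.

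Suppose $K(\alpha)\ge c$. Take $\varepsilon$ from Lemma A.5 with $M=5/(1-2^{-\gamma})$, and apply Lemma A.4 with $p=\varepsilon\alpha$ and $\delta=1/2$. By (2), eventually $\mu\ge4$. Hence $\liminf\mathbf P(S_1>t)/\alpha\ge1+7\varepsilon/9$.

Suppose $m\ge c$, and take the $U_i$ independent. Fix $\delta<c/8$. Eventually $\mathbf ER_\delta\ge m-A(\delta)\ge7c/8$. Since $\mathrm{Var}\,R_\delta\le\delta\,\mathbf ER_\delta$, Chebyshev's inequality gives $\mathbf P(R_\delta<5c/8)\le14\delta/c$. With $x=1-c/2$, the events
$$\Big\{Y_i>x,\ \ \max_{j\ne i}Y_j\le x,\ \ \sum_{j\ne i}\min(Y_j,\delta)\ge c/2\Big\},\qquad i=1,\dots,n,$$
are disjoint, and each implies $S_1>t$. By independence, their total probability is at least $A(x)\{1-A(x)-14\delta/c\}$. Letting $\delta\downarrow0$ gives $\liminf\mathbf P(S_1>t)/\alpha\ge x^{-\gamma}>1$.

For the maximum, $\mathbf P(S_3>t)=\alpha-\mathbf E(N_1-1)_+$. The proof of (12) with $\delta=1$ and $p=\alpha$ uses only $J(\alpha;1)\to0$, which proves sufficiency. Condition (c) implies this because $J(\alpha;1)\le K(\alpha)$.

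Conversely, suppose $J(\alpha;1)\ge c$ along a subsequence. Use the mixture (14) with $p=\alpha$ and $v_i=0$. Given $B=1$, $N_1$ is a sum of independent indicators. Their largest mean tends to zero by Assumption 1, and their total mean is at least $(1-\alpha)c$ by (15). Thus $\mathbf P(N_1\ge2\mid B=1)$ is eventually at least some $c'>0$, and $\mathbf P(S_3>t)\le(1-c')\alpha$. ∎

**Proof of Corollary 3.4.** Here $u_i(x)=\min\{1,(\alpha/n)x^{-\gamma}\}$. Thus $m$ has order $\alpha$, $\alpha\log(n/\alpha)$ or $(\alpha n^{\gamma-1})^{1/\gamma}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. This settles $h=0$, for which $K=0$.

For the power envelope, $\ell=c(\alpha^{1-\rho}n^{2\rho})^{1/(2+2\rho)}$. Each of the stated rates implies $\ell\to0$. So does (c), because $K(\alpha)\ge J(\alpha;1)=\min(1,\ell)$. We may therefore assume $\ell\to0$. For any envelope, concavity gives
$$h(u)\le\ell u/\sqrt\alpha\qquad\text{for }u\ge\alpha/n. \tag{16}$$
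Hence the middle term of $\varphi_\alpha$ is eventually inactive. With $g=\gamma/(1+\rho)$,
$$K(\alpha)=n\int_0^1\min\{1,(\ell/n)x^{-g}\}\,dx .$$
This has order $\ell$, $\ell\log(n/\ell)$ or $(n^{g-1}\ell)^{1/g}$, according as $g<1$, $g=1$ or $g>1$. It tends to zero exactly under the stated rates, and these rates imply $m\to0$. ∎

**Proof of Theorem 4.1.** Write $u(x)$ for the common value of $u_i(x)$.

Suppose first that $\ell\to\infty$. Then $n\to\infty$ by Assumption 1. For fixed $M>0$ and $\delta\in(0,1)$, the middle term of $\varphi_{M\alpha}(u(x))$ is eventually the smallest for all $x\in[\delta,1]$. Therefore
$$M^{-1}\int_\delta^1x^{-\gamma}dx+o(1)\le K(M\alpha)\le\frac{m}{M\alpha}.$$
Together with (7), this proves the last sentence of the theorem.

By passing to subsequences, we may assume that $\beta/\alpha$ converges in $[0,\infty]$. If the limit is $0$, Lemma A.5 forces $K(\alpha)\to0$, and Theorem 3.1 applies. Three cases remain:

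- (I) $\ell\to0$ and $\beta\asymp\alpha$;
- (II) $\beta/\alpha\to\infty$;
- (III) $\ell\to\infty$ and $\gamma<1$.

*Scaling in cases (I) and (II).* Let $p\asymp\beta$ and fix $\delta$. Then $J(p;\delta)\to0$, because it is $O(\ell)$ in case (I) and at most $A(\delta)/p$ in case (II). Hence $K(p;\delta)=K(p)+o(1)$. Continuity of $K$ gives $K(\beta)=1$. By (9), for every $b>1$,
$$\limsup K(\lambda_b^2\beta)\le1/b,\qquad \liminf K(\beta/\lambda_b^2;\delta)\ge b. \tag{17}$$

*Lower bound in cases (I) and (II).* Apply Lemma A.4 with $p=\beta/\lambda_b^2$. By (2) and (17), $\liminf\mu\ge(1-\delta^\gamma)b$. Letting $\delta\downarrow0$ and then $b\downarrow1$ shows that the supremum is at least $(1+o(1))(\alpha+\beta)$.

*Upper bound in cases (I) and (II).* Fix $b>1$ and $\varepsilon\in(0,1/2)$, and take any sequence of laws in $\mathcal U_h^n$. With $E=\{\delta<\max_iY_i\le1-\varepsilon,\ \sum_iY_i>1\}$,
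$$\mathbf P(S_1>t)\le A(1-\varepsilon)+\mathbf P(R_\delta>1)+\mathbf P(E). \tag{18}$$

Put $p=\lambda_b^2\beta$. If $\mathbf P(R_\delta>1)\ge p$, then Lemma A.1 gives
$$1\le m+(1+p)K(p)+\sqrt{d_\delta/p}\quad(\gamma<2),\qquad 1\le\delta+(1+\kappa_p)K(p)\quad(\gamma\ge2).$$
Here $\alpha=O(p)$. For $\gamma\ge2$, Assumption 2 and the additional hypothesis give $\kappa_p\to0$. By (7) and (17), the displayed inequality eventually fails if $\delta$ is small enough. Fix such a $\delta$. Then eventually $\mathbf P(R_\delta>1)<\lambda_b^2\beta$.

In case (II), $\mathbf P(E)\le A(\delta)=o(\beta)$. In case (I), put $H=nh(u(\delta))=o(\sqrt\alpha)$. Then $\mathbf P(N_\delta\ge2)\le A(\delta)^2+H^2=o(\alpha)$. The events $E_i=\{Y_i>\delta,\ N_\delta=1\}$ are disjoint, and $\sum_{j\ne i}Y_j>\varepsilon$ on $E\cap E_i$. Markov's inequality and (3) give
$$\varepsilon\sum_i\mathbf P(E\cap E_i)\le\sum_j\int_0^\delta\sum_{i\ne j}\mathbf P(E_i,\,Y_j>x)\,dx\le A(\delta)\left[m+n\int_0^\delta\min\Big\{1,\frac{H\,h(u(x))}{A(\delta)}\Big\}dx\right].$$

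Fix $b'>1$ and put $q=\lambda_{b'}^2\beta\asymp\alpha$. Eventually $H/A(\delta)\le1/\sqrt q$. By (16), eventually also $h(u(x))/\sqrt q\le u(x)/q$ for all $x\le1$. The bracket is thus at most $m+K(q)\le1/b'+o(1)$. Since $b'$ is arbitrary, $\mathbf P(E)=o(\alpha)$. Letting $\varepsilon\downarrow0$ and $b\downarrow1$ in (18) completes both cases.

*Case (III).* Markov's inequality and (7) give $\mathbf P(S_1>t)\le\mathbf P(R_1\ge1)\le m\sim\alpha/(1-\gamma)$.

For the lower bound, let $(\pi_k)$ have the Poisson–Dirichlet law with parameters $(\gamma,1-\gamma)$. Its terms are positive and sum to one, and a size-biased pick has the $\mathrm{Beta}(1-\gamma,1)$ law (Pitman and Yor, 1997). Thus, for $0<x\le1$,
$$\mathbf E\,\#\{k:\pi_k\ge x\}=(1-\gamma)\int_x^1y^{-\gamma-1}dy=\frac{1-\gamma}{\gamma}(x^{-\gamma}-1). \tag{19}$$
Fix $s,\delta\in(0,1)$, and put $z=s\alpha/n$ and $z'=z\delta^{-\gamma}$. Generate a list of at most $1/\delta$ values as follows.

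- With probability $s\alpha$, the list is one value uniform on $(0,z)$.
- With probability $s\alpha\gamma/(1-\gamma)$, the list is $\{z\pi_k^{-\gamma}:\pi_k>\delta\}$.
- Otherwise the list is empty.

Assign these values to distinct coordinates chosen uniformly at random. Draw the remaining $U_i$ independently and uniformly on $(z',1)$. By (19), the expected number of listed values in $(0,u]$ is $nu$ for every $u\le z'$. By symmetry, each $U_i$ is uniform.

To check (3), condition on the list and its positions. The $U_i$ are then independent, with distribution functions $(u-z')_+/(1-z')+\xi_i(u)$. Here $0\le\xi_i(u)\le1$, and $\xi_i(u)=0$ unless coordinate $i$ receives a listed value at most $u$. Thus
$$\mathbf P(U_i\le u,U_j\le v)-uv\le\mathbf E\{\xi_i(u)\xi_j(v)\}.$$
The right side is zero if $\min(u,v)\le z$. Otherwise it is $O(\alpha/n^2)$ uniformly, while $h(u)h(v)\ge s^2\ell^2\alpha/n^2$. Since $\ell\to\infty$, eventually $\mathbf U\in\mathcal U_h^n$.

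A list of the first kind always causes rejection. By (2), the value $z\pi_k^{-\gamma}$ produces a summand $Y_i$ converging to $s^{-1/\gamma}\pi_k$. Fatou's lemma gives
$$\liminf\frac{\mathbf P(S_1>t)}{\alpha}\ge s+\frac{s\gamma}{1-\gamma}\,\mathbf P\Big(\sum_k\pi_k\mathbb I_{\{\pi_k>\delta\}}>s^{1/\gamma}\Big).$$
Letting $\delta\downarrow0$ and then $s\uparrow1$ yields $1/(1-\gamma)$. ∎

**Proof of Theorem 5.1.** We have $\alpha_w\le m_w\to0$ uniformly. For any sequence of possible weight vectors, Lemma A.3 applies with level $\alpha_w$ and $p=\alpha+\alpha_w$. Hence
$$\mathbf P(S_j>t\mid w)=\alpha_w+o(\alpha+\alpha_w)$$
uniformly in $w$ and $\mathbf U$. Take expectations and use $\mathbf E\alpha_w=\alpha$. ∎

**Proof of Theorem 5.2.** For $S_1$ and $S_3$, apply Lemma A.3 with $p=\alpha$. For $S_2$, note that $S_1\le S_2\le t\sum_i(Y_i)_+$. The proofs of Lemmas A.2 and A.3 apply to the variables $(Y_i)_+$, with $m$ in place of $\widetilde m$, and give the required upper bound. ∎

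**Proof of Theorem 5.3.** Put $\theta=1/(1+\rho)$. Let $B_i$ and $B_j$ be events determined by $U_i$ and $U_j$. Let $(f_k)$ and $(g_k)$ be the orthonormal Hermite coefficients of their indicators, as functions of $Z_i$ and $Z_j$. By Mehler's formula, the covariance of the indicators is $\sum_{k\ge1}\rho_{ij}^kf_kg_k$.

Nelson's (1973) inequality states that $\sum_k\rho^kf_k^2\le(\mathbf E|f(Z_i)|^{1+\rho})^{2\theta}$ for every square-integrable $f$ with coefficients $(f_k)$. By the Cauchy–Schwarz inequality,
$$\sum_k\rho^k|f_kg_k|\le\{\mathbf P(B_i)\mathbf P(B_j)\}^\theta .$$
In particular, (3) holds with $h(u)=u^\theta$. For two-sided tests the odd coefficients vanish. Hence, for both kinds of test,
$$|\mathrm{Cov}(\mathbb I_{B_i},\mathbb I_{B_j})|\le\rho^{-2}r_{ij}\{\mathbf P(B_i)\mathbf P(B_j)\}^\theta. \tag{20}$$

Let $\Delta=\sum_{i\ne j}r_{ij}\{u_i(1)u_j(1)\}^\theta$, which is $o(\alpha)$ by assumption. By (2) and (20), $\mathbf EN_\delta(N_\delta-1)=O(\alpha^2+\Delta)$. This gives (12) with $p=\alpha$.

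Next, write $W_\delta=\sum_i\int_0^\delta(\mathbb I_{\{Y_i>x\}}-\mathbb I_{\{Y_i<-x\}})\,dx$. Since $\gamma\theta<1$, integrating (20) and using (7) gives $\mathrm{Var}\,W_\delta\le C(d_\delta+\Delta)$, with $C$ free of $\delta$. As $\gamma<2$, Chebyshev's inequality and (7) give (13). Lemma A.2 proves the first assertion.

In case (i), Jensen's inequality gives $\Delta\le(\sum_iu_i(1)^\theta)^2\le n^{2-2\theta}\alpha^{2\theta}=o(\alpha)$. In case (ii), $\sum_j\rho_{ij}^2=(\Sigma^2)_{ii}\le\lambda_{\max}(\Sigma)$. Using $2xy\le x^2+y^2$ and $2\theta>1$, we obtain
$$\Delta\le\lambda_{\max}(\Sigma)\sum_iu_i(1)^{2\theta}\le\lambda_{\max}(\Sigma)\,\alpha^{2\theta}=o(\alpha).\qquad∎$$
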